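# WHEN ARE TYPICAL MINIMIZERS INTERIOR? SHARP CRITERIA FOR ISOTROPIC GAUSSIAN AND GENERIC OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $f(x)+G(x)\to\min$, $x\in C$, where $f$ is locally Lipschitz and $G$ is a continuous, nondegenerate, isotropic Gaussian field on $\mathbb R^n$ with stationary increments. The set $C$ is compact and satisfies an interior cone condition and an exterior ball condition; any convex body is allowed. We prove that the solution is almost surely an interior point of $C$ if and only if $G$ is not mean-square differentiable. No regularity of the spectral measure is required, and the criterion fails without isotropy. Under a power lower bound on the spectral measure and matching Hölder conditions on $f$ and $C$, the solution has a density. We also find the threshold in the sense of Baire category, for qualified $C^2$ constraints and Euclidean-invariant Banach spaces of perturbations containing the test functions. There the generic solution is interior exactly when the space contains a non-Lipschitz function.

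## 1. Introduction

This paper concerns the location of the solution of the problem
$$f(x)+g(x)\to\min,\qquad x\in C,$$
where $C\subset\mathbb R^n$ is compact, $f$ is fixed and $g$ is a typical perturbation.

Generic existence and uniqueness of solutions are well understood [6, 8]. Zaslavski [16] added information about the location. If a subset $C$ of a complete metric space is the closure of its interior, then a generic continuous objective has its minimizer in the interior of $C$. Thus the constraints are inactive. For smooth objectives, on the contrary, active constraints persist under small perturbations. It is natural to ask where one behavior changes into the other, and whether the first one also holds almost surely. We determine the threshold for isotropic Gaussian measures and, in the sense of category, for Euclidean-invariant Banach spaces.

We write $B(x,r)$ for a closed Euclidean ball, and $\operatorname{int}(A)$ and $\operatorname{bd}(A)$ for the interior and boundary of $A$. All compact constraint sets are nonempty. Let $\mathcal M$ be the space of continuous functions on $\mathbb R^n$, with uniform convergence on compact sets.

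Throughout, $G$ is a centered Gaussian random element of $\mathcal M$ such that
$$\mathbb E|G(x)-G(y)|^2=2\int(1-\cos\langle\xi,x-y\rangle)\,d\mu(\xi)>0\quad\text{for }x\ne y. \tag{1.1}$$
The spectral measure $\mu$ is a symmetric Borel measure on $\mathbb R^n\setminus\{0\}$ with $\int\min\{1,|\xi|^2\}\,d\mu<\infty$. This covers nondegenerate stationary fields and fractional Brownian fields. We call $G$ *isotropic* if $\mu$ is invariant under the orthogonal group.

For $f\in\mathcal M$ and a compact set $K$, the function $f+G$ almost surely has exactly one minimizer on $K$ [9, Lemma 2.6]. We denote it by $x_K$. By compactness, the problem is then strongly well posed in the sense of [16].

A compact set $C$ is called *regular* if there are $\rho,c,\kappa>0$ such that each $x\in\operatorname{bd}(C)$ admits unit vectors $v_x,\nu_x$ with
$$y+sw\in C\quad\text{for all } y\in C\cap B(x,\rho),\ w\in B(v_x,c),\ s\in[0,\rho], \tag{1.2}$$
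$$\langle\nu_x,y-x\rangle\ge-\kappa|y-x|^2\quad\text{for all }y\in C. \tag{1.3}$$
Convex bodies and compact $C^{1,1}$ domains are regular. So is every compact set
$$C=\{x: p_1(x)\le0,\dots,p_l(x)\le0\},\qquad p_i\in C^2(\mathbb R^n), \tag{1.4}$$
which satisfies the Mangasarian–Fromovitz condition. This condition says that for each $x\in C$ there is a unit vector $v$ with $\langle\nabla p_i(x),v\rangle<0$ whenever $p_i(x)=0$.

Our main result is the following.

**Theorem 1.1.** *Let $G$ be isotropic. Then the following assertions are equivalent.*

(a) $\int|\xi|^2\,d\mu(\xi)=\infty$, *that is, $G$ is not mean-square differentiable.*

(b) *For every regular set $C$ and every locally Lipschitz $f$, almost surely all local minimizers of $f+G$ on $C$ are interior points of $C$.*

(c) *For some compact set $C$ and some locally Lipschitz $f$, almost surely $x_C\in\operatorname{int}(C)$.*

For example, the Matérn field with spectral density $(1+|\xi|^2)^{-\tau-n/2}$, $\tau>0$, satisfies (b) exactly when $\tau\le1$.

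For a merely continuous $f$, assertion (b) can fail, but only for a null set of positions of $C$.

**Theorem 1.2.** *Let $G$ be isotropic and satisfy* (a), *let $C$ be regular and let $f\in\mathcal M$. Then for almost every $t\in\mathbb R^n$, almost surely all local minimizers of $f+G$ on $C+t$ are interior points of $C+t$.*

In the language of [7], a prevalent continuous function therefore has a unique minimizer, which is interior, on almost every translate of a given regular set.

For rougher fields we can drop isotropy, weaken the assumptions on $f$ and $C$, and show that the solution avoids any prescribed null set.

**Theorem 1.3.** *Let $0<H<\beta\le1$, and assume that $d\mu\ge c_0|\xi|^{-n-2H}d\xi$ on $\{|\xi|\ge R_0\}$ for some $c_0,R_0>0$. Let $f$ be locally $\beta$-Hölder. Let $C$ be a compact set which, near each boundary point and after a rotation, is the epigraph of a $\beta$-Hölder function. Then $x_C\in\operatorname{int}(C)$ almost surely, and the law of $x_C$ is absolutely continuous.*

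We now turn to category. A property is *generic* if it holds on a dense $G_\delta$ set. We call a Banach space $Y$ of bounded continuous functions on $\mathbb R^n$ *invariant* if:

- its norm dominates a positive multiple of the supremum norm;
- it contains $C_c^\infty(\mathbb R^n)$;
- the isometries $T$ of $\mathbb R^n$ act on it by $g\mapsto g\circ T$, isometrically and strongly continuously.

**Theorem 1.4.** *Let $Y$ be invariant, let $f$ be locally Lipschitz, and let $C$ be a compact set of the form* (1.4) *satisfying the Mangasarian–Fromovitz condition. If $Y$ contains a non-Lipschitz function, then for a generic $g\in Y$ the function $f+g$ has a unique minimizer on $C$, and this minimizer is interior. Otherwise there is a nonempty open set of $g\in Y$ for which all minimizers lie in $\operatorname{bd}(C)$.*

For the Bessel potential spaces $H^{s,p}(\mathbb R^n)$ with $1<p<\infty$ and $s>n/p$, the first alternative holds exactly when $s\le1+n/p$.

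Section 7 shows that in Theorem 1.1 isotropy cannot be omitted, and that it is not enough for $C$ to be the closure of its interior. We do not know whether (1.3) can be omitted there.

We mention the closest probabilistic work. The maximizer of a stationary Gaussian process on an interval may be an endpoint with positive probability [10, Section 9.4]. For $f=0$, the law of the extremal point is absolutely continuous in the interior of the domain; see Samorodnitsky and Shen [13] for $n=1$ and Aurzada and Helmer [1] for general $n$. These statements do not decide whether the boundary carries mass. Azaïs and Chassan [2] obtain a density for twice differentiable fields. Molchan [11] finds the persistence exponent of fractional Brownian fields at a boundary point of a ball. Cattaneo, Cox, Jansson and Nagasawa [4] show that the maximizer over $\mathbb R^n$ charges no hyperplane $\{x_i=t\}$ when the mean belongs locally to the Cameron–Martin space. We do not assume that $f$ belongs to this space.

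The difficulty in Theorem 1.1 is that, for $n\ge2$, the best boundary point is selected by the field. Almost sure properties at a fixed point say nothing about it. We perturb $G$ by a function centered at this random point. The perturbation keeps the minimizer in place and makes the optimal value infinitely sensitive to a translation of the constraint. Such sensitivity has probability zero, so it remains to show that the perturbation respects null sets. This follows from Lemma 2.2: the derivative of a filtered version of $G$ is no larger in mean square at a minimizer than at a fixed point.

Several ingredients have precedents. Shifting weights according to the minimizer appears in Ta-Shma's proof of the isolation lemma [14], and monotone shifts of Gaussian measures are studied in [15]. Averaging over translations is used in [4, 13]. That a constrained problem is calm for almost every perturbation of its inequality constraints goes back to Clarke [5].

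## 2. Basic lemmas

Subtracting a constant does not affect minimizers, so we assume that $G(0)=0$. By (1.1),
$$G(\cdot+t)-G(t)\ \text{ has the same law as } G\quad\text{for each }t\in\mathbb R^n. \tag{2.1}$$
A Borel set $N\subset\mathcal M$ is called *negligible* if $\mathbb P(G\in N)=0$.

Let $\mathcal H$ be the real Hilbert space of all $\phi\in L^2(\mu;\mathbb C)$ with $\phi(-\xi)=\overline{\phi(\xi)}$. The functions $\chi_x(\xi)=e^{i\langle\xi,x\rangle}-1$ span a dense subspace of $\mathcal H$. The map $\chi_x\mapsto G(x)$ extends to a linear isometry $I$ of $\mathcal H$ onto a space of centered Gaussian variables.

For $\phi\in\mathcal H$ put $h_\phi(y)=(\phi,\chi_y)_{\mathcal H}$. By the Arzelà–Ascoli theorem, $\phi\mapsto h_\phi$ takes bounded sets to relatively compact subsets of $\mathcal M$.

We use the Cameron–Martin formula and a consequence of Dudley's entropy bound; see [3].

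**Proposition 2.1.** (i) *For $\phi\in\mathcal H$ and a Borel set $A\subset\mathcal M$,*
$$\mathbb P(G\in A)=\mathbb E\big[1_A(G+h_\phi)\exp(-I(\phi)-\|\phi\|^2/2)\big].$$

(ii) *If $x\mapsto\phi_x$ is a Hölder map of a compact set $K\subset\mathbb R^n$ into $\mathcal H$, then $\mathbb E\max_{x\in S}|I(\phi_x)|$ is bounded uniformly over finite sets $S\subset K$.*

In this section $f\in\mathcal M$ is arbitrary. Given a family $(\phi_x)$ in $\mathcal H$ and a finite set $S$, we write $h_x=h_{\phi_x}$ and
$$I(\phi_{x_S})=\sum_{x\in S}1_{\{x_S=x\}}I(\phi_x).$$

**Lemma 2.1.** *Let $S$ be finite and assume that*
$$h_x(y)-h_x(x)+h_y(x)-h_y(y)\ge0\quad\text{for all }x,y\in S. \tag{2.2}$$
*Put $Z_S=I(\phi_{x_S})+\|\phi_{x_S}\|^2/2$. Then for each Borel set $A\subset\mathcal M$,*
$$\mathbb E\big[1_A(G+h_{x_S})e^{-Z_S}\big]\le\mathbb P(G\in A). \tag{2.3}$$

*Proof.* Let $U_x$ be the open set of all $g\in\mathcal M$ for which $x$ is the unique minimizer of $f+g$ on $S$. We claim that the sets $U_x+h_x$, $x\in S$, are disjoint.

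Let $x\neq y$, $g\in U_x$ and $g'\in U_y$. Adding the two minimality inequalities gives
$$(g-g')(y)>(g-g')(x).$$
If $g+h_x=g'+h_y$, then $g-g'=h_y-h_x$, and this inequality contradicts (2.2). The claim follows.

By Proposition 2.1(i),
$$\mathbb P\big(G\in A\cap(U_x+h_x)\big)=\mathbb E\big[1_A(G+h_x)1_{U_x}(G)e^{-I(\phi_x)-\|\phi_x\|^2/2}\big].$$
Summation over $x\in S$ yields (2.3). Lemma 2.1 is proved.

We shall use two families. For an even Borel function $m\ge0$ and $x,w\in\mathbb R^n$, set
$$a_x(\xi)=-m(\xi)e^{i\langle\xi,x\rangle},\qquad b_{x,w}(\xi)=i\langle w,\xi\rangle m(\xi)e^{i\langle\xi,x\rangle}.$$
Whenever the respective function belongs to $\mathcal H$, direct computation gives
$$h_{a_x}(x+u)-h_{a_x}(x)=q(u):=\int(1-\cos\langle\xi,u\rangle)\,m\,d\mu, \tag{2.4}$$
$$h_{b_{x,w}}(x+u)-h_{b_{x,w}}(x)=\int\langle w,\xi\rangle\sin\langle\xi,u\rangle\,m\,d\mu. \tag{2.5}$$

**Lemma 2.2.** *Assume that $\sigma^2=\int\langle w,\xi\rangle^2m^2\,d\mu<\infty$. Then for every finite set $S$,*
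$$\mathbb E\,I(b_{x_S,w})^2\le\sigma^2 .$$

*Proof.* The right-hand side of (2.5) is odd in $u$ and does not depend on $x$. Hence $\phi_x=\theta b_{x,w}$ satisfies (2.2), with equality, for every real $\theta$. Also $\|b_{x,w}\|=\sigma$.

Put $X=I(b_{x_S,w})$. Applying (2.3) with $A=\mathcal M$ to $\theta$ and to $-\theta$, we obtain
$$1+\theta^2\,\mathbb EX^2/2\le\mathbb E\cosh(\theta X)\le e^{\theta^2\sigma^2/2}.$$
It remains to let $\theta\to0$. Lemma 2.2 is proved.

**Lemma 2.3.** *Let $K$ be compact and let $(\phi_x)_{x\in K}$ be bounded in $\mathcal H$. Assume that*
$$h_x(y)\ge h_x(x)\quad\text{for all }x,y\in K, \tag{2.6}$$
$$\sup\{\mathbb E|I(\phi_{x_S})|: S\subset K\text{ finite}\}<\infty. \tag{2.7}$$
*Let $N$ be negligible. Then almost surely there exist points $x_j\in K$ and $h\in\mathcal M$ such that*
$$x_j\to x_K,\qquad h_{x_j}\to h\ \text{ in }\mathcal M,\qquad G+h\notin N.$$

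*Proof.* Choose increasing finite sets $S_j$ whose union is dense in $K$. Since $x_K$ is unique, $x_{S_j}\to x_K$ almost surely. By the assumptions, $M=\sup_j\mathbb E|Z_{S_j}|$ is finite.

Let $U\supset N$ be open and let $R>0$. Lemma 2.1 and Markov's inequality give
$$\mathbb P(G+h_{x_{S_j}}\in U)\le e^R\,\mathbb P(G\in U)+M/R.$$
By Fatou's lemma, the same bound holds for the probability of the event $\Omega_U$ that $G+h_{x_{S_j}}\in U$ for all large $j$. Outer regularity of the law of $G$ now shows that $\inf_U\mathbb P(\Omega_U)=0$.

Outside $\Omega_U$, infinitely many of the functions $G+h_{x_{S_j}}$ lie in the closed set $\mathcal M\setminus U$. By relative compactness, a subsequence of them converges, and its limit is not in $N$. Lemma 2.3 is proved.

## 3. Auxiliary results

We need the following classical fact [12, Chapter IX, §4].

**Proposition 3.1.** *For a continuous function $V:\mathbb R\to\mathbb R$, the set of points at which $V$ has right derivative $+\infty$ has Lebesgue measure zero.*

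Let $f\in\mathcal M$, let $D$ be compact and let $v$ be a unit vector. Denote by $N(f,D,v)$ the set of all $g\in\mathcal M$ such that
$$\lim_{s\downarrow0}\ s^{-1}\Big(\min_{D+sv}(f+g)-\min_D(f+g)\Big)=+\infty .$$
This set is Borel and is invariant under addition of constants.

**Lemma 3.1.** (i) *If $f$ is locally Lipschitz, then $N(f,D,v)$ is negligible.*

(ii) *For every $f\in\mathcal M$, the set $N(f(\cdot+t),D,v)$ is negligible for almost every $t\in\mathbb R^n$.*

*Proof.* (i) Set
$$V_g(s)=\min_{y\in D}\big(f(y)+g(y+sv)\big). \tag{3.1}$$
This differs from $\min_{D+sv}(f+g)$ by $O(s)$. Hence $G(\cdot+tv)\in N(f,D,v)$ if and only if $V_G$ has right derivative $+\infty$ at $t\in\mathbb R$. By (2.1), the probability of this event does not depend on $t$. By Proposition 3.1 and Fubini's theorem, it is zero.

(ii) Put $W(t)=\min_{D+t}(f+G)$. By (2.1), $\mathbb P(G\in N(f(\cdot+t),D,v))$ is the probability that $s\mapsto W(t+sv)$ has right derivative $+\infty$ at zero. Apply Proposition 3.1 on each line parallel to $v$, and then Fubini's theorem. Lemma 3.1 is proved.

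The next lemma is the only place where isotropy of $G$ is used.

**Lemma 3.2.** *Let $G$ be isotropic and let $\int|\xi|^2d\mu=\infty$. Then there is a radial Borel function $m\ge0$ with*
$$\int m^2\,d\mu\le\int|\xi|^2m^2\,d\mu\le1 \tag{3.2}$$
*such that the function $q$ in* (2.4) *is of class $C^1$ and, for $u\ne0$,*
$$\nabla q(u)=\int\xi\sin\langle\xi,u\rangle\,m\,d\mu=\psi(|u|)\,u,\qquad \lim_{r\downarrow0}\psi(r)=+\infty. \tag{3.3}$$
*Moreover, for some $r_0>0$,*
$$q(u)\ge|u|^2\psi(|u|)/4>0\quad\text{whenever }0<|u|\le r_0. \tag{3.4}$$

*Proof.* For $k\ge0$ let $A_k=\{2^k\le|\xi|<2^{k+1}\}$, and put
$$d_k=\int_{A_k}|\xi|^2d\mu,\qquad d_k'=\min\{d_k,1\},\qquad s_k=1+\sum_{j=0}^kd_j',\qquad \eta_k=d'_k/s_k .$$
Then $\eta_k\le1$ and $s_k\to\infty$. Since $\sum_{k=j+1}^l\eta_k\ge1-s_j/s_l$, we have $\sum\eta_k=\infty$.

Define $m=\eta_k/d_k$ on each $A_k$ with $d_k>0$, and $m=0$ elsewhere. With $s_{-1}=1$,
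$$\int|\xi|^2m^2d\mu\le\sum_k d_k'/s_k^2\le\sum_k(s_{k-1}^{-1}-s_k^{-1})\le1 .$$
This proves (3.2).

Next, $\int_{A_k}|\xi|^2m\,d\mu=\eta_k$, so $\int|\xi|m\,d\mu<\infty$. Thus $q$ is of class $C^1$ and may be differentiated under the integral sign. Since $q$ is radial, $\nabla q(u)=\psi(|u|)u$, where
$$\psi(r)=r^{-1}\int\xi_1\sin(r\xi_1)\,m\,d\mu .$$

If $2^kr>1$, the contribution of $A_k$ to $\psi(r)$ is at most $(2^kr)^{-1}$ in absolute value. If $2^kr\le1$, the inequality $|\sin t-t|\le|t|^3/6$ shows that this contribution differs from $\int_{A_k}\xi_1^2m\,d\mu=\eta_k/n$ by at most $\frac23(2^kr)^2$. Summing two geometric series, we get
$$\Big|\psi(r)-n^{-1}\sum_{k:\,2^kr\le1}\eta_k\Big|\le3 .$$

So $\psi$ stays within a bounded distance of a nonincreasing function which tends to $+\infty$ at zero. This proves (3.3). It also provides $r_0>0$ such that $\psi(t)\ge\psi(r)/2>0$ for $0<t\le r\le r_0$. Since $q(u)=\int_0^{|u|}t\psi(t)\,dt$, inequality (3.4) follows. Lemma 3.2 is proved.

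## 4. Proofs of Theorems 1.1 and 1.2

Assume first that $G$ is isotropic and satisfies (a), and that $C$ is regular. Take $m,q,\psi,r_0$ from Lemma 3.2. For $z\in\operatorname{bd}(C)$ and
$$0<r\le\min\{\rho,\ c/(4\kappa),\ r_0/3\}, \tag{4.1}$$
set
$$v=v_z,\qquad K=\operatorname{bd}(C)\cap B(z,r),\qquad D=C\cap B(z,r),\qquad D'=C\cap B(z,2r).$$

**Proposition 4.1.** *Let $f\in\mathcal M$ be such that $N(f,D,v)$ is negligible. Then $\mathbb P(x_{D'}\in K)=0$.*

*Proof.* For $x\in K$ define
$$\phi_x=b_{x,\nu_x}+8\kappa a_x .$$
We first estimate the functions $h_x$. Let $x\in K$, $y\in D$ and $s\in[0,r]$, and put $u=y+sv-x$. By (1.2) and (4.1), $y+sv\in D'$ and $|u|\le r_0$.

By (1.2), $x+t(v-c\nu_x)\in C$ for small $t>0$. Substituting this point in (1.3) and letting $t\to0$ gives $\langle\nu_x,v\rangle\ge c$. Together with (1.3) and (4.1), this implies
$$\langle\nu_x,u\rangle\ge cs-\kappa|y-x|^2\ge cs-2\kappa s^2-2\kappa|u|^2\ge cs/2-2\kappa|u|^2 . \tag{4.2}$$
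In particular, $u=0$ is possible only when $s=0$. For $u\ne0$, relations (2.4), (2.5), (3.3), (3.4) and (4.2) give
$$\begin{aligned}h_x(y+sv)-h_x(x)&=\psi(|u|)\langle\nu_x,u\rangle+8\kappa q(u)\\&\ge\psi(|u|)\big(\langle\nu_x,u\rangle+2\kappa|u|^2\big)\ge cs\,\psi(|u|)/2 .\end{aligned}$$
Consequently
$$h_x(y+sv)\ge h_x(x)\quad\text{for all }y\in D,\ s\in[0,r]. \tag{4.3}$$
Moreover, for each $M>0$ there is $\delta>0$, independent of $x\in K$, such that for these $y$ and $s$
$$h_x(y+sv)\ge h_x(x)+Ms\quad\text{if }|y+sv-x|<\delta. \tag{4.4}$$

We now check the assumptions of Lemma 2.3. Condition (2.6) follows from (4.3) with $s=0$. By (3.2),
$$\|\phi_x\|\le1+8\kappa,\qquad \|a_x-a_y\|\le|x-y|.$$
Thus Proposition 2.1(ii) bounds $\mathbb E|I(a_{x_S})|$ uniformly in $S$. Let $e_1,\dots,e_n$ be the standard basis. Since $b_{x,w}$ is linear in $w$, the Cauchy–Schwarz inequality, Lemma 2.2 and (3.2) yield
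$$\mathbb E\,I(b_{x_S,\nu_{x_S}})^2\le\sum_{i=1}^n\mathbb E\,I(b_{x_S,e_i})^2\le\int|\xi|^2m^2d\mu\le1 .$$
Therefore (2.7) holds.

Suppose that $\mathbb P(x_{D'}\in K)>0$. By Lemma 2.3, there is an outcome with the following two properties:

- $F=f+G$ has a unique minimizer $x$ on $D'$, and $x\in K$;
- there are $x_j\in K$ with $x_j\to x$, $h_{x_j}\to h$ and $G+h\notin N(f,D,v)$.

Passing to the limit, we see that (4.3) and (4.4) hold with $h$ in place of $h_x$. In particular, $\min_D(F+h)=(F+h)(x)$.

Fix $M$ and the corresponding $\delta$. By uniqueness, there is $\gamma>0$ such that $F\ge F(x)+\gamma$ at all points of $D'$ whose distance from $x$ is at least $\delta$. Using (4.3) at these points and (4.4) at the others, we find that
$$\min_{D+sv}(F+h)-\min_D(F+h)\ge\min\{Ms,\gamma\},\qquad 0\le s\le r.$$
Since $M$ is arbitrary, $G+h\in N(f,D,v)$. This contradiction proves Proposition 4.1.

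The converse statement needs neither isotropy nor regularity of $C$.

**Proposition 4.2.** *Assume that $\sigma^2=\int\langle v,\xi\rangle^2d\mu<\infty$ for some unit vector $v$. Then $\mathbb P(x_C\in\operatorname{bd}(C))>0$ for every compact set $C$ and every locally Lipschitz $f$.*

*Proof.* Define $V_g$ by (3.1) with $D=C$. We first show that $V_G$ is almost surely locally absolutely continuous.

For a finite set $S\subset C$, put $V^S(s)=\min_{y\in S}(f(y)+G(y+sv))$. Take $m=1$. By dominated convergence, $(\chi_{y+sv}-\chi_y)/s\to b_{y,v}$ in $\mathcal H$ as $s\to0$. Almost surely the minimum defining $V^S(s)$ is attained at $x_S$ for all small $s$. Hence
$$(V^S(s)-V^S(0))/s\to I(b_{x_S,v})\quad\text{in probability.}$$
The quotients are dominated by $\sum_{y\in S}|G(y+sv)-G(y)|/|s|$, which is bounded in $L^4(\mathbb P)$. So the convergence also holds in $L^2(\mathbb P)$, and Lemma 2.2 gives
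$$\limsup_{s\to0}\|V^S(s)-V^S(0)\|_{L^2(\mathbb P)}/|s|\le\sigma .$$

By (2.1), $V^S$ has stationary increments. Dividing an interval into small equal parts, we conclude that $\|V^S(t+s)-V^S(t)\|_{L^2(\mathbb P)}\le\sigma|s|$. Let $S$ increase to a dense subset of $C$. By Fatou's lemma,
$$\mathbb E|V_G(t+s)-V_G(t)|^2\le\sigma^2s^2 .$$
Applying Fatou's lemma again, we find that almost surely, for all integers $T\geq 1$,
$$\liminf_{j\to\infty}\int_{-T}^Tj^2|V_G(t+1/j)-V_G(t)|^2\,dt<\infty .$$
Thus $V_G\in W^{1,2}_{\rm loc}(\mathbb R)$. Being continuous, $V_G$ is locally absolutely continuous.

Now suppose that $x_C\in\operatorname{int}(C)$ almost surely, and let $L$ be a Lipschitz constant of $f$ on $C$. By (2.1) and Fubini's theorem, almost surely for almost every $t$ the minimum defining $V_G(t)$ is attained at an interior point $y$. For such $t$ and small $|s|$,
$$V_G(t+s)\le f(y-sv)+G(y+tv)\le V_G(t)+L|s|.$$
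Hence $|V_G'|\le L$ almost everywhere, and $V_G$ is almost surely $L$-Lipschitz.

Let $\phi\in\mathcal H$. By Proposition 2.1(i), almost surely $V_{G+jh_\phi}$ is $L$-Lipschitz for every integer $j\ge1$. Divide by $j$ and let $j\to\infty$. It follows that
$$s\mapsto\min_{C+sv}h_\phi\quad\text{is constant.} \tag{4.5}$$

Take $\phi=a_x$, where $x\in C$ and $m=\min\{1,|\xi|^2\}$. By (2.4) and (1.1), $x$ is the unique minimizer of $h_\phi$ on $\mathbb R^n$. Since $x\notin C+sv$ for large $s$, this contradicts (4.5). Proposition 4.2 is proved.

*Proof of Theorem 1.1.* Assume (a). Let $z$ range over a countable dense subset of $\operatorname{bd}(C)$, and let $r$ range over the rational numbers satisfying (4.1). By Lemma 3.1(i) and Proposition 4.1, almost surely for all these pairs the minimizer on $D'$ is unique and does not belong to $K$.

If $x\in\operatorname{bd}(C)$ were a local minimizer on $C$, then for one of these pairs $x$ would belong to $K$ and would minimize $f+G$ on $D'$. This proves (b).

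Clearly (b) implies (c). By Proposition 4.2, (c) implies (a). Theorem 1.1 is proved.

*Proof of Theorem 1.2.* Use the same countable family of pairs $(z,r)$. By Lemma 3.1(ii), for almost every $t$ all the sets $N(f(\cdot+t),D,v)$ are negligible. For such $t$, the preceding argument shows that almost surely $f(\cdot+t)+G$ has no local minimizer on $C$ belonging to $\operatorname{bd}(C)$. By (2.1), this is the required assertion. Theorem 1.2 is proved.

## 5. Proof of Theorem 1.3

Fix $\alpha\in(H,\beta)$. The measure $c_0|\xi|^{-n-2H}1_{\{|\xi|\ge R_0\}}d\xi$ has an even density $m_0\le1$ with respect to $\mu$. Put $m=m_0|\xi|^{2H-\alpha}$. Then $m$ vanishes for $|\xi|<R_0$, and for $|\xi|\ge R_0$
$$m\,d\mu=c_0|\xi|^{-n-\alpha}d\xi,\qquad m^2d\mu\le c_0|\xi|^{-n-2(\alpha-H)}d\xi .$$
Hence $a_x\in\mathcal H$. By scaling, there are $c_1,c_2>0$ such that
$$\|a_x-a_y\|\le c_1|x-y|^{\alpha-H},\qquad q(y-x)\ge c_2|y-x|^\alpha\quad\text{for }x,y\in C .$$
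Since $\alpha<\beta$, we can choose $\Lambda>0$ with
$$\Lambda q(y-x)\ge|f(y)-f(x)|+|y-x|^\alpha\quad\text{for }x,y\in C. \tag{5.1}$$

Set $\phi_x=\Lambda a_x$ and $\widetilde G=G+h_{x_C}$. By (2.4) and Proposition 2.1(ii), Lemma 2.3 applies with $K=C$. Since $h_x$ depends continuously on $x$, it gives
$$\mathbb P(\widetilde G\in N)=0\quad\text{for every negligible }N. \tag{5.2}$$
By (5.1) and the definition of $x_C$,
$$\widetilde G(y)-\widetilde G(x_C)\ge|y-x_C|^\alpha\quad\text{for all }y\in C. \tag{5.3}$$

We first treat the boundary. Let $z\in\operatorname{bd}(C)$. Choose coordinates and $r>0$ so that, in a neighborhood of $B(z,2r)$, the set $C$ is the epigraph $\{y_n\ge\gamma(y')\}$ of a $\beta$-Hölder function $\gamma$. Put $v=e_n$ and $D=C\cap B(z,r)$.

Let $x\in\operatorname{bd}(C)\cap B(z,r)$, $y\in D$, $s\in[0,r]$ and $u=y+sv-x$. Then $y+sv\in C$ and
$$s\le u_n+|\gamma(y')-\gamma(x')|\le c_3|u|^\beta$$
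with a constant $c_3$. If $x_C\in\operatorname{bd}(C)\cap B(z,r)$, then (5.3) therefore gives
$$\min_{D+sv}\widetilde G-\min_D\widetilde G\ge(s/c_3)^{\alpha/\beta}.$$
So $\widetilde G\in N(0,D,v)$, which has probability zero by Lemma 3.1(i) and (5.2). Finitely many such balls cover $\operatorname{bd}(C)$. Thus $x_C\in\operatorname{int}(C)$ almost surely.

Now let $A\subset\operatorname{int}(C)$ be a Borel set of Lebesgue measure zero. Let $N_A$ consist of all $g\in\mathcal M$ whose minimizer on $C$ is unique and lies in $A$. This set is Borel, since the minimizer depends continuously on $g$ on the $G_\delta$ set where it is unique.

The set $\Sigma$ of strict local minimizers of $G$ on $\mathbb R^n$ is at most countable. If $G(\cdot+t)\in N_A$, then $t$ belongs to the null set $\Sigma-A$. By (2.1) and Fubini's theorem, $N_A$ is negligible. By (5.3), $x_C\in A$ implies $\widetilde G\in N_A$. Hence (5.2) gives $\mathbb P(x_C\in A)=0$. Theorem 1.3 is proved.

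## 6. Proof of Theorem 1.4

By strong continuity, convolutions with test functions and averages over the orthogonal group can be taken as Bochner integrals in $Y$. In particular, the mollifications of $g\in Y$ converge to $g$ in $Y$, have norm at most $\|g\|$, and are smooth and Lipschitz.

The following lemma replaces Lemma 3.2.

**Lemma 6.1.** *Assume that $Y$ contains a non-Lipschitz function. Let $\nu$ and $v$ be unit vectors with $\langle\nu,v\rangle>0$, and let $\kappa>0$. Then there is $w\in Y$ such that $w(0)=0$, $w(sv)/s\to-\infty$ as $s\downarrow0$, and $w(u)\ge0$ for all small $u$ satisfying $\langle\nu,u\rangle\le\kappa|u|^2$.*

*Proof.* The mollifications of a non-Lipschitz element of $Y$ have unbounded Lipschitz constants. Multiplying them by scalars and composing them with isometries, we obtain for each $\delta>0$ a smooth $g_\delta\in Y$ with
$$\|g_\delta\|\le\delta,\qquad\sup|g_\delta|\le\delta,\qquad\sup|\nabla g_\delta|\le2,\qquad\nabla g_\delta(0)=e_1 .$$
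Using the normalized Haar measure on the orthogonal group, define
$$\Theta_\delta(u)=n\int g_\delta(Ru)\,R^{-1}e_1\,dR .$$
The components of $\Theta_\delta$ belong to $Y$ and have norm at most $n\delta$. The map $\Theta_\delta$ commutes with orthogonal transformations, and its derivative at zero is the identity. Hence $\Theta_\delta(0)=0$ and $\Theta_\delta(u)=\psi_\delta(|u|)u$, where
$$\psi_\delta(0+)=1,\qquad|\psi_\delta(r)|\le\min\{2n,\ n\delta/r\}.$$

Choose inductively $\delta_j\le2^{-j}$ and $1=t_0>t_1>\dots\to0$ so that, for $j\geq1$,
$$|\psi_{\delta_j}|\le2^{-j}\ \text{ on }[t_{j-1},\infty),\qquad|\psi_{\delta_j}-1|\le2^{-j}\ \text{ on }(0,t_j].$$
Put $\psi=\sum_j\psi_{\delta_j}$ and $\Theta=\sum_j\Theta_{\delta_j}$. The components of $\Theta$ belong to $Y$, and
$$|\psi(r)-(j-1)|\le2n+1\quad\text{for }t_j<r\le t_{j-1}.$$
In particular, $\psi(r)\to+\infty$ as $r\downarrow0$. The function $q(u)=\int_0^{|u|}t\psi(t)\,dt$ is of class $C^1$, with $\nabla q=\Theta$ and $q(u)=o(|u|)$ at zero. As in the last paragraph of the proof of Lemma 3.2, it satisfies (3.4).

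For a probability density $\varphi\in C_c^\infty$,
$$q-q*\varphi=\int\!\!\int_0^1\langle z,\Theta(\cdot-tz)\rangle\,\varphi(z)\,dt\,dz\in Y .$$
Since $q*\varphi$ is smooth and $C_c^\infty\subset Y$, some $\tilde q\in Y$ coincides with $q$ near zero. Set
$$w=4\kappa\tilde q-\langle\nu,\Theta\rangle .$$
By (3.4), $w(u)\ge\psi(|u|)(\kappa|u|^2-\langle\nu,u\rangle)$ for small $u\ne0$. Also $w(sv)/s=-\langle\nu,v\rangle\psi(s)+o(1)$. Lemma 6.1 is proved.

Assume that $Y$ contains a non-Lipschitz function. Let $\mathcal D$ be the set of Lipschitz $g\in Y$ for which $f+g$ has a unique minimizer on $C$. This set is dense. Indeed, Lipschitz elements are dense, and a minimizer $x$ becomes unique after we add a small positive multiple of a test function equal to $|\cdot-x|^2$ on $C$.

For each $j$, the set of $g\in Y$ whose set of minimizers has diameter less than $1/j$ is open and contains $\mathcal D$. So uniqueness is generic.

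The sets $K_i=\{x\in C:p_i(x)=0\}$ cover $\operatorname{bd}(C)$. It remains to show that, for each nonempty $K_i$, the open set
$$\mathcal O_i=\Big\{g\in Y:\min_C(f+g)<\min_{K_i}(f+g)\Big\}$$
is dense. Let $g\in\mathcal D$ and let $x$ be the minimizer of $F=f+g$ on $C$. If $x\notin K_i$, then $g\in\mathcal O_i$.

Let $x\in K_i$. Take $v$ from the Mangasarian–Fromovitz condition at $x$, and put $\nu=-\nabla p_i(x)/|\nabla p_i(x)|$. Then $\langle\nu,v\rangle>0$, and $x+sv\in C$ for small $s>0$. By Taylor's formula, there is $\kappa>0$ with $\langle\nu,y-x\rangle\le\kappa|y-x|^2$ for all $y\in K_i$. Take $w$ from Lemma 6.1.

The function $w(\cdot-x)$ is bounded, and it is nonnegative on $K_i$ near $x$. Since $x$ is the unique minimizer of $F$, for small $\epsilon>0$ we have
$$\min_{K_i}\big(F+\epsilon w(\cdot-x)\big)=F(x).$$
On the other hand, $F$ is Lipschitz near $x$, so
$$F(x+sv)+\epsilon w(sv)<F(x)\quad\text{for small }s>0 .$$
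Thus $g+\epsilon w(\cdot-x)\in\mathcal O_i$, and $\mathcal O_i$ is dense.

Assume finally that all elements of $Y$ are Lipschitz. By the uniform boundedness principle, there is $M>0$ such that each $g\in Y$ is $M\|g\|$-Lipschitz. Let $L$ be a Lipschitz constant of $f$ on a ball containing $C$. Choose $g_0\in C_c^\infty$ equal to $(L+2)x_1$ on this ball.

If $\|g-g_0\|<1/M$, then $f+g$ is strictly increasing in $x_1$ on the ball. So it has no minimizer in $\operatorname{int}(C)$. Theorem 1.4 is proved.

## 7. Examples

**Example 7.1 (isotropy).** There are a stationary field $G$ on $\mathbb R^2$ and a polynomial $f$ such that $G$ is not mean-square differentiable in any direction, and yet $\mathbb P(x_C\in\operatorname{bd}(C))>0$ for $C=[-1,1]^2$.

Denote points by $(x,t)$. Let $G_0$ be a smooth stationary Gaussian field satisfying (1.1). Let $\zeta_k,\zeta_k'$ be independent standard normal variables, independent of $G_0$. For integers $\tau_k\ge2^k$ to be chosen, set
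$$G_k(x,t)=\tau_k^{-1}\big(\zeta_k\cos(\tau_k^2x+\tau_kt)+\zeta_k'\sin(\tau_k^2x+\tau_kt)\big),\qquad G=\sum_{k\ge0}G_k .$$
The series converges locally uniformly, almost surely. For every $v\ne0$,
$$\int\langle v,\xi\rangle^2d\mu\ge\sum_{k\geq1}(v_1\tau_k+v_2)^2=\infty .$$

Choose $A>0$ so that the event
$$\Omega_0=\Big\{\max_C|G_0|+\sum_{k\geq1}2^{-k}(|\zeta_k|+|\zeta_k'|)\le A/8\Big\}$$
has positive probability. Put $F_k=Ax^2+G_0+\dots+G_k$. Let $T_k$ be the set of $(x,t)\in C$ such that $|x|\le1/2$ and $x$ minimizes $F_k(\cdot,t)$ on $[-1,1]$. Let $L_k=\max_{T_k}|\partial_tF_k|$, with $L_k=0$ if $T_k$ is empty.

On $T_k$ we have $\partial_xF_k=0$. For $k\geq1$ the operator $\partial_t-\tau_k^{-1}\partial_x$ annihilates $G_k$. Hence
$$\partial_tF_k=(\partial_t-\tau_k^{-1}\partial_x)F_{k-1}\quad\text{on }T_k .$$
Keep $\tau_1,\dots,\tau_{k-1}$ fixed and let $\tau_k\to\infty$. Then $F_k\to F_{k-1}$ uniformly, so limits of points of $T_k$ belong to $T_{k-1}$. Therefore $\limsup L_k\le L_{k-1}$.

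We can thus choose the $\tau_k$ successively so that $\mathbb P(L_k>L_{k-1}+2^{-k})\le2^{-k}$. By the Borel–Cantelli lemma, $L=\sup_kL_k$ is almost surely finite.

On $\Omega_0$, for $|t|\le1$, every minimizer of $F_k(\cdot,t)$ on $[-1,1]$ satisfies $|x|\le1/2$. The function $t\mapsto\min_{|x|\le1}F_k(x,t)$ is Lipschitz on $[-1,1]$, and wherever its derivative exists it equals $\partial_tF_k$ at a minimizer. So this function is $L$-Lipschitz, and so is its limit as $k\to\infty$.

Choose $B$ with $\mathbb P(\Omega_0\cap\{L<B\})>0$, and let $f=Ax^2+Bt$. On this event the minimizer of $f+G$ on $C$ lies on the side $t=-1$.

**Example 7.2 (the constraint set).** For every $G$ there is a compact set $C$, equal to the closure of its interior, such that $\mathbb P(x_C\in\operatorname{bd}(C))>0$ for $f=0$.

Let $B$ be a closed ball. Like any Borel probability measure on $B$, the law of $x_B$ gives positive mass to some compact nowhere dense set $A$. Let $C$ be the union of $A$ and a sequence of disjoint closed balls in $B\setminus A$ whose set of accumulation points is $A$. Then $C$ is the closure of its interior and $A\subset\operatorname{bd}(C)$. Moreover, $x_C=x_B$ whenever $x_B\in A$.

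**Example 7.3 (the function $f$).** Let $x_0\in\operatorname{bd}(C)$. By tightness, there is a continuous increasing function $\omega$ with $\omega(0)=0$ such that, with positive probability,
$$|G(y)-G(x_0)|\le\omega(|y-x_0|)\quad\text{for all }y\in C.$$
For $f(y)=2\omega(|y-x_0|)$ we get $\mathbb P(x_C=x_0)>0$. Thus the exceptional set of translations in Theorem 1.2 cannot be removed.

For the fractional Brownian field of index $H$, one can take $\omega(r)=\Lambda r^\beta$ with any $\beta\in(0,H)$ and a large $\Lambda$. Hence the conclusion of Theorem 1.3 fails for $\beta<H$.
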